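\documentclass[12pt,a4paper]{article}
\usepackage[left=3cm,right=2.5cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\e}{\epsilon}
\newcommand{\br}{\bar{r}}
\newcommand{\bu}{\bar{u}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\vn}{\varphi_n}
\begin{document}
\title{A short proof of the uniform deviation inequality for the logarithm of the empirical characteristic function of stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a symmetric stable law with stability parameter $\alpha$ and scale $\gamma$, the function $r(u)=(\gamma|u|)^\alpha$ is estimated by $\hat r(u)=-\ln|\vn(u)|$, where $\vn$ is the empirical characteristic function. Lember and Krutto showed that, with probability at least $1-p$, the error is at most $\e$ throughout a range $r(u)\le\br$, with $\br>0$ free of $\alpha$ and $\gamma$. We deduce this from the inequality $\cos x\ge 1-x^2/2$, one Gaussian integral and Hoeffding's inequality for a single sample mean. The constants are explicit and better than the original ones. As a complement, we show that the best possible $\br$ tends to $\ln(2-e^{-\e})$ as the sample size grows.
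\end{abstract}

\textbf{Keywords}: Stable laws, empirical characteristic function, large deviation inequalities

\textbf{MSC codes}: 60E07; 60E10; 60E15

\section{Introduction and preliminaries}

Consider independent copies $X_1,\ldots,X_n$ of a symmetric stable random variable $X$, whose characteristic function is $\varphi(u)=\exp[-(\gamma|u|)^\alpha+i\delta u]$ for some $\alpha\in(0,2]$, $\gamma>0$ and $\delta\in\mathbb R$. Write
$$
\vn(u)=\frac1n\sum_{j=1}^n e^{iuX_j},\qquad r(u)=-\ln|\varphi(u)|=(\gamma|u|)^\alpha,\qquad \hat r(u)=-\ln|\vn(u)|,
$$
with $\hat r=\infty$ at the zeros of $\vn$. Since $\ln r(u)$ is linear in $\ln u$ with slope $\alpha$, two values of $\hat r$ give an estimate of $\alpha$. This method is due to Press \cite{Press}, and Krutto \cite{Krutto} proposed selecting the two arguments through prescribed levels of $\hat r$. To support that rule, Lember and Krutto \cite[Theorem 1.1]{LK} proved that $\hat r$ is uniformly accurate as long as $r$ stays below a level $\br$ that does not involve the unknown parameters. Their theorem asserts the existence of $n_o(\e,p)<\infty$ and $\br(\e,p,n)>0$ for which \eqref{v} below holds whenever $n>n_o$. We prove it in the following explicit form.

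\begin{theorem}\label{thm}
Given $\e>0$ and $p\in(0,1)$, put $\eta=1-e^{-\e}$ and
\begin{equation}\label{const}
n_o(\e,p)=\frac{2\ln(1/p)}{\eta^2},\qquad \br=\br(\e,p,n)=\frac\eta2-\sqrt{\frac{\ln(1/p)}{2n}}.
\end{equation}
If $n>n_o$, then $\br>0$ and, for every symmetric stable law,
\begin{equation}\label{v}
P\Big(\sup_{u>0:\,r(u)\le\br}|r(u)-\hat r(u)|>\e\Big)\le p.
\end{equation}
\end{theorem}

The only earlier proofs we know are the two constructions in \cite{LK}. Both follow Cs\"org\H{o} \cite{Csorgo} in splitting $\vn-\varphi$ into three integrals, and then use integration by parts and the Dvoretzky--Kiefer--Wolfowitz inequality. They need a tail bound uniform in $\alpha$, which is supported there by numerical plots. The outcome is a level $r_n(\alpha)$, defined by an equation, and a further analysis is needed to see that $\inf_\alpha r_n(\alpha)>0$.

The proof in Section \ref{sec:main} never estimates $\vn-\varphi$. It shows that $r$ and $\hat r$ both lie in $[0,\e]$, and for this a lower bound on $|\vn|$ is enough. Once the cosine is replaced by a monotone minorant, only the right endpoint of the interval matters, and we are left with one average of bounded variables. Nothing is lost by working in the range $\br<\e$: our $\br$ is larger, and our $n_o$ smaller, than in either construction of \cite{LK} (Section \ref{sec:comp}), and for large $n$ every valid $\br$ is below $\e$ (Theorem \ref{sharp}).

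The expectation of that average is bounded in Lemma \ref{lem} by integrating $\varphi$ against a kernel. This device is classical. It underlies the truncation inequalities for characteristic functions (see \cite{Loeve}), and tail bounds for stable laws are derived from the characteristic function in, e.g., \cite[Section 3.2]{BLM}. We only choose a kernel suited to the present problem.

The later sections are complements and are not used in the proof of Theorem \ref{thm}. Section \ref{sec:appl} treats skewed laws, and the case where a positive lower bound on $\alpha$ is known. Section \ref{sec:best} finds the limit of the best possible $\br$. This confirms, for all large $n$, two conjectures of \cite{LK}: that $\br$ must be less than $1$, and that no fixed interval $(0,\bu]$ serves for all $\alpha$.

\paragraph{Preliminaries.} A shift of the sample changes neither $r$ nor $\hat r$, so we take $\delta=0$. Then $E\cos(uX)=\varphi(u)=e^{-r(u)}$. We use Hoeffding's inequality \cite[Theorem 1]{Hoeffding}: if $H$ is the average of $n$ independent random variables with values in $[0,1]$, then
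\begin{equation}\label{hoeff}
P(H-EH\ge t)\le \exp[-2nt^2],\qquad t>0.
\end{equation}

\section{Proof of Theorem \ref{thm}}\label{sec:main}

\paragraph{Bounding $|\vn|$ from below.} Let
$$h(x)=\min\{1,x^2/4\},\qquad H_n(u)=\frac1n\sum_{j=1}^n h(uX_j).$$
We have $\cos x\ge\max\{-1,1-x^2/2\}=1-2h(x)$, and $H_n$ is nondecreasing on $(0,\infty)$. Hence
\begin{equation}\label{env}
|\vn(u)|\ge\frac1n\sum_{j=1}^n\cos(uX_j)\ge1-2H_n(u)\ge1-2H_n(\bu),\qquad 0<u\le\bu.
\end{equation}

\paragraph{Bounding the mean of $H_n$.} Stability enters only through the next lemma.

\begin{lemma}\label{lem}
For every $u>0$, we have $Eh(uX)\le1-e^{-r(u)}\le r(u)$.
\end{lemma}
\begin{proof}
Let $V$ be independent of $X$ with density $v^2\phi(v)$, where $\phi$ is the standard normal density. Then $EV^2=3$. Differentiating $\int\cos(tv)\phi(v)\,dv=e^{-t^2/2}$ twice gives
$$E\cos(tV)=(1-t^2)e^{-t^2/2}\le\max\{0,1-t^2\}=1-h(2t).$$
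Put $t=uX/2$ and integrate over $X$. By Fubini's theorem and Jensen's inequality,
$$1-Eh(uX)\ge E\varphi(uV/2)=E\exp\big[-r(u)|V/2|^\alpha\big]\ge\exp\big[-r(u)E|V/2|^\alpha\big].$$
Finally, $E|V/2|^\alpha\le(EV^2/4)^{\alpha/2}\le1$, because $\alpha\le2$.
\end{proof}

\paragraph{Bounding $\hat r$.} The condition $n>n_o$ is equivalent to $\br>0$. Define $\bu>0$ by $r(\bu)=\br$, so that the supremum in \eqref{v} is over $(0,\bu]$. The lemma gives $EH_n(\bu)\le\br$, so by \eqref{hoeff} and \eqref{const},
$$P\big(H_n(\bu)>\eta/2\big)\le\exp\big[-2n(\eta/2-\br)^2\big]=p.$$
Outside this event, \eqref{env} yields $1\ge|\vn(u)|\ge1-\eta=e^{-\e}$, that is, $0\le\hat r(u)\le\e$, for all $u\in(0,\bu]$. For these $u$ also $0\le r(u)\le\br\le\eta\le\e$. Therefore $|r(u)-\hat r(u)|\le\e$ on $(0,\bu]$, and Theorem \ref{thm} is proved. \qed

\paragraph{Remark.} For the existence statement alone, even \eqref{hoeff} can be dropped. Markov's inequality gives $P(H_n(\bu)>\eta/2)\le2\br/\eta$, so \eqref{v} holds with $\br=p\eta/2$ for every $n\ge1$.

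\section{Further applications of Lemma \ref{lem}}\label{sec:appl}

\paragraph{Skewed laws.} A general stable law also satisfies $-\ln|\varphi(u)|=(\gamma|u|)^\alpha$. A footnote in \cite{LK} indicates that the theorem extends to this case. Here the extension follows by symmetrization.

\begin{corollary}
Let $m=\lfloor n/2\rfloor>n_o(2\e,p)$. Then \eqref{v} holds for every stable law, symmetric or not, with $\br=\frac12\br(2\e,p,m)$.
\end{corollary}
\begin{proof}
Let $r(\bu)=\br$, and let $U$ be the average of $h(\bu(X_j-X_k))$ over the pairs $j\ne k$. Each of these differences is symmetric stable with characteristic function $e^{-2r}$, so $EU\le2\br$ by Lemma \ref{lem}. For a $U$-statistic of order two with kernel in $[0,1]$, inequality \eqref{hoeff} holds with $m$ in place of $n$ \cite[Section 5]{Hoeffding}. Thus $2U\le1-e^{-2\e}$ with probability at least $1-p$. On that event,
$$|\vn(u)|^2=\frac1{n^2}\sum_{j,k}\cos\big(u(X_j-X_k)\big)\ge1-2U\ge e^{-2\e},\qquad0<u\le\bu.$$
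Again both $r$ and $\hat r$ lie in $[0,\e]$ on $(0,\bu]$.
\end{proof}

\paragraph{A known lower bound on $\alpha$.} From now on the law is symmetric again. The confidence intervals of \cite{LK} rest on the fact that the level can tend to infinity when $\alpha$ is bounded away from zero \cite[Corollary 2.1]{LK}. There this is read off from the function $r_n(\alpha)$. It also follows from Lemma \ref{lem} and a standard grid argument.

\begin{corollary}
Fix $\ua\in(0,2]$, $\e>0$ and $p\in(0,1)$. There are numbers $\br(\e,p,n,\ua)>0$, defined for $n>n_o$ and tending to infinity with $n$, for which \eqref{v} holds whenever $\alpha\in[\ua,2]$ and $\gamma>0$.
\end{corollary}
\begin{proof}
We may assume $\ua\le1$. Given $R>0$, let $r(\bu)=R$, $m=\lceil\sqrt n\rceil$ and $s=\bu/m$, so that $r(s)\le Rn^{-\ua/2}$. Since $|e^{ix}-1|^2\le4h(x)$, the Cauchy--Schwarz inequality and Lemma \ref{lem} give, for $|u-v|\le s$,
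$$|\vn(u)-\vn(v)|\le2\sqrt{H_n(s)},\qquad|\varphi(u)-\varphi(v)|\le2\sqrt{r(s)}.$$
At each of the points $s,2s,\ldots,ms$ we have $E|\vn-\varphi|^2\le1/n$. Therefore
$$E\sup_{0<u\le\bu}|\vn(u)-\varphi(u)|\le\sqrt{m/n}+4\sqrt{r(s)}\le(\sqrt2+4\sqrt R)\,n^{-\ua/4}.$$
If this supremum is at most $\eta e^{-R}$, then $|\vn|/\varphi\in[1-\eta,1+\eta]\subset[e^{-\e},e^\e]$ on $(0,\bu]$. By Markov's inequality, the probability in \eqref{v} at level $R$ is thus at most $\eta^{-1}e^R(\sqrt2+4\sqrt R)n^{-\ua/4}$. For $R=(\ua/5)\ln n$ this bound tends to zero. Use this level for those $n$ for which the bound is at most $p$, and the level \eqref{const} for the finitely many others.
\end{proof}

\section{The best possible $\br$}\label{sec:best}

Let $\br_{\rm opt}(\e,p,n)$ be the supremum of the levels $\br$ for which \eqref{v} holds for all symmetric stable laws, and put $r_*=\ln(2-e^{-\e})=\ln(1+\eta)$. Note that $r_*<\min\{\e,\ln2\}$. The upper bound in the next theorem is motivated by two known phenomena: the degeneration of stable laws as $\alpha\to0$, described by Cressie \cite{Cressie}, and the almost periodicity of $\vn$, which prevents uniform consistency on the whole line (see \cite{FM}). No result of those papers is needed.

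\begin{theorem}\label{sharp}
For all $\e>0$ and $p\in(0,1)$, we have $\lim_n\br_{\rm opt}(\e,p,n)=r_*$. Moreover, for all sufficiently large $n$ and $\gamma=1$, there is no $\bu>0$ such that $P(\sup_{0<u\le\bu}|r(u)-\hat r(u)|>\e)\le p$ for every $\alpha\in(0,2]$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $G$ be the distribution function of $|X|$ and $G_n$ its empirical version. The Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Massart} states that $P(\sup|G_n-G|>t)\le2e^{-2nt^2}$. Take $t=\sqrt{\ln(2/p)/(2n)}$. Since
$$H_n(u)-Eh(uX)=\int_0^1(G-G_n)\big(2\sqrt s/u\big)\,ds,$$
it follows from \eqref{env} and Lemma \ref{lem} that, with probability at least $1-p$,
$$|\vn(u)|\ge2e^{-r(u)}-1-2t\qquad\text{for all }u>0.$$
The right side is at least $e^{-r(u)-\e}$ when $r(u)\le r_*-\ln(1+2t)$. For such $u$ we get $\hat r(u)-r(u)\le\e$, and also $r(u)-\hat r(u)\le r_*<\e$. Hence
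\begin{equation}\label{lower}
\br_{\rm opt}(\e,p,n)\ge r_*-\ln\Big(1+\sqrt{2\ln(2/p)/n}\Big).
\end{equation}

\emph{Upper bound.} Let $\gamma=1$, fix $\rho\in(r_*,\ln2)$ and put $c=e^{-\rho-\e}$. The choice of $\rho$ means that $0<2e^{-\rho}-1<c$. Fix also $n$ and $m$. Choose $\theta_1,\ldots,\theta_m\in(0,1)$ linearly independent over $\mathbb Q$, and set $u_k=\theta_k\rho^{1/\alpha}$, so that $r(u_k)<\rho$. For every nonzero $\ell\in\mathbb Z^m$,
$$E\prod_{k=1}^m\big(e^{iu_kX}\big)^{\ell_k}=\exp\Big[-\rho\,\Big|\sum_k\ell_k\theta_k\Big|^\alpha\Big]\longrightarrow e^{-\rho}\qquad\text{as }\alpha\to0.$$
On a torus, convergence of Fourier coefficients implies weak convergence. So $(e^{iu_kX})_{k\le m}$ converges in law to the mixture of the point mass at $(1,\ldots,1)$, with weight $e^{-\rho}$, and the uniform law. Consequently $(\vn(u_k))_{k\le m}$ converges in law to $(S_k)_{k\le m}$, where
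$$S_k=\frac1n\Big(n-N+\sum_{j=1}^N\xi_{jk}\Big).$$
Here $N$ is binomial with parameters $n$ and $1-e^{-\rho}$, the $\xi_{jk}$ are uniform on the unit circle, and all these variables are independent. If $|\vn(u_k)|<c$, then $\hat r(u_k)-r(u_k)>\e$. The portmanteau theorem for open sets now gives
$$q_n:=\liminf_{\alpha\to0}P\Big(\sup_{u>0:\,r(u)\le\rho}|r(u)-\hat r(u)|>\e\Big)\ge P\Big(\min_{k\le m}|S_k|<c\Big).$$
Given $N$, the $S_k$ are i.i.d., and their support contains $1-2N/n$ (take all $\xi_{jk}=-1$). Letting $m\to\infty$, we obtain $q_n\ge P(|1-2N/n|<c)$. As $n\to\infty$, the variable $1-2N/n$ tends in probability to $2e^{-\rho}-1\in(0,c)$. Thus $q_n>p$, and so $\br_{\rm opt}(\e,p,n)\le\rho$, for all large $n$. Since $\rho$ can be arbitrarily close to $r_*$, the first assertion follows.

For the second, note that $\rho<1$. Hence the set $\{u>0:r(u)\le\rho\}=(0,\rho^{1/\alpha}]$ lies in any given $(0,\bu]$ once $\alpha$ is small, and no $\bu$ works when $q_n>p$.
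\end{proof}

\section{Comparison of the constants}\label{sec:comp}

The constants of \cite{LK} involve $\eta_0=\e/(1+\e)$, which is smaller than $\eta$, and a number $L$ such that $P(X>t)\le L(t/\gamma)^{-\alpha}$ for all $\alpha$ and all $t>0$. Necessarily $L\ge1/2$, since the constant in the tail asymptotics tends to $1/2$ as $\alpha\to0$ (see \cite[Section 1]{LK}).

The first construction requires $n>8\ln(2/p)/\eta_0^2$, which is more than four times our $n_o$. By the proof of \cite[Lemma 2.1]{LK}, its level is at most the root $r$ of
$$4Lr=\eta_0e^{-r}-\sqrt{8\ln(2/p)/n}.$$
It is therefore less than $\eta_0/2-\sqrt{2\ln(2/p)/n}$, and so less than the level \eqref{const}.

The second construction \cite[Section 4]{LK} requires $n>288\ln(4/p)/\eta_0^2$. Its level is at most $W(\eta_0/(8L))<\eta_0/4$, where $W$ is Lambert's function. For such $n$, the level \eqref{const} exceeds $11\eta_0/24$. Thus Theorem \ref{thm} implies \cite[Theorem 1.1]{LK} with either of the original choices of constants. For $\e=p=0.1$, the example used in \cite{LK}, the values are as follows.

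\begin{center}
\begin{tabular}{lrr}
\toprule
 & smallest admissible $n$ & level as $n\to\infty$\\
\midrule
First construction of \cite{LK} & $2900$ & $<0.0455$\\
Second construction of \cite{LK} & $128551$ & $<0.0228$\\
Theorem \ref{thm} & $509$ & $\approx0.0476$\\
Inequality \eqref{lower} (asymptotically optimal) & $662$ & $\approx0.0909$\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{10}

\bibitem{BLM}
Bednorz, W.~M., R.~M. {\L}ochowski, and R.~Martynek (2018).
\newblock On tails of symmetric and totally asymmetric $\alpha$-stable distributions.
\newblock arXiv:1802.00612.

\bibitem{Cressie}
Cressie, N. (1975).
\newblock A note on the behaviour of the stable distributions for small index $\alpha$.
\newblock {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete\/}~{\em 33\/}(1), 61--64.

\bibitem{Csorgo}
Cs\"org\H{o}, S. (1981).
\newblock Limit behaviour of the empirical characteristic function.
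\newblock {\em Ann. Probab.\/}~{\em 9\/}(1), 130--144.

\bibitem{FM}
Feuerverger, A. and R.~A. Mureika (1977).
\newblock The empirical characteristic function and its applications.
\newblock {\em Ann. Statist.\/}~{\em 5\/}(1), 88--97.

\bibitem{Hoeffding}
Hoeffding, W. (1963).
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.\/}~{\em 58\/}(301), 13--30.

\bibitem{Krutto}
Krutto, A. (2018).
\newblock Empirical cumulant function based parameter estimation in stable laws.
\newblock {\em Acta Comment. Univ. Tartu. Math.\/}~{\em 22\/}(2), 311--338.

\bibitem{LK}
Lember, J. and A.~Krutto (2020).
\newblock Estimating the logarithm of characteristic function and stability parameter for symmetric stable laws.
\newblock arXiv:2008.04423.

\bibitem{Loeve}
Lo\`eve, M. (1977).
\newblock {\em Probability Theory I\/} (4th ed.).
\newblock New York: Springer.

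\bibitem{Massart}
Massart, P. (1990).
\newblock The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\newblock {\em Ann. Probab.\/}~{\em 18\/}(3), 1269--1283.

\bibitem{Press}
Press, S.~J. (1972).
\newblock Estimation in univariate and multivariate stable distributions.
\newblock {\em J. Amer. Statist. Assoc.\/}~{\em 67\/}(340), 842--846.

\end{thebibliography}
\end{document}
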